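# A short proof of the coverage theorem for bias-corrected confidence intervals in linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short proof that the bias-corrected confidence interval of Florens, Horowitz and Van Keilegom has vanishing coverage error. The setting is theirs: a known operator, normal errors with known variance, and two non-random spectral cut-offs. The point estimator and the estimator of its bias are then independent. Conditioning on the latter shows that, at every sample size, the coverage error is at most $(2\pi)^{-1/2}$ times the ratio of the root mean squared error of the bias estimator to the standard deviation of the point estimator. The coverage theorem follows without any expansion and without the lower bound on the bias assumed in the original working paper. We also show that this lower bound contradicts the other assumptions made there, whereas the assumptions retained here can be satisfied.

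**Key Words:** Bias-correction; conditioning; coverage error; inverse problem; spectral cut-off.

## 1 Introduction

Functional linear regression and nonparametric instrumental regression both lead to linear equations that must be regularised before they can be solved (see Carrasco et al. (2007)). Regularisation introduces a bias, and an interval that ignores it covers too rarely. Building on Hall and Horowitz (2013), Florens, Horowitz and Van Keilegom (2016), henceforth FHV, estimate the bias of a spectral cut-off estimator with a second, smaller cut-off, and enlarge the critical value accordingly. Their main result (Proposition 6.1, together with Proposition 5.1) is that the coverage probability tends to the nominal level $1-\delta$.

Our purpose is to prove this result more simply. Like FHV, we take the operator and the error variance to be known, the errors to be normal and the cut-offs to be non-random. Their proof starts from an approximate formula for the coverage probability $p$ and introduces the critical value that would be used if the bias were known. It expands the estimated critical value around that one by the implicit function theorem, and inserts the result into a Taylor expansion of $p$. We replace all of these steps by one conditioning argument, which gives
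$$|p-(1-\delta)|\le \frac{\Delta}{\sqrt{2\pi}\,\tau_\alpha}.$$
Here $\tau_\alpha>0$ is the standard deviation of the point estimator and $\Delta$ is the root mean squared error of the estimator of its bias. The argument has no remainder terms and never examines how the critical value varies with the bias. Two elementary inequalities, which are those of FHV and are proved again below, then bound $\Delta$ under their source and rate conditions.

The ingredients are classical. The same critical value, evaluated at a bound on the bias, appears in Donoho (1994) and Armstrong and Kolesár (2020). The independence we use is the familiar one between nested estimators in a normal linear model, which also underlies the test of Hausman (1978). Bounding a coverage error by the distance between a true and an estimated distribution function is standard for the bootstrap (see Beran (1987), and Kojevnikov (2026) for finite-sample bounds). That general method passes through a probability integral transform or a comparison of quantiles, and must set aside the event on which the distance is large. Independence makes these steps unnecessary as well. We know of no earlier proof of the theorem other than that of FHV. All references to FHV are to the working paper; we have not had access to the text of the 2017 journal version.

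Sections 2 to 4 recall the estimator, its moments and the interval. Section 5 bounds $\Delta$, and Section 6 contains the new proof. Section 7, on which the proof does not depend, discusses the assumptions and gives two examples.

## 2 The model and the spectral cut-off estimator

We observe
$$Y=K\varphi+U,\qquad U\sim N(0,\sigma^2I_n), \tag{2.1}$$
where $\varphi$ is an unknown element of a separable, infinite-dimensional real Hilbert space $\mathcal E$. The bounded linear operator $K:\mathcal E\to\mathbb R^n$ and the constant $\sigma>0$ are known, and $\mathbb R^n$ carries the scalar product $\langle u,v\rangle=n^{-1}\sum_iu_iv_i$. For instance, $(K\varphi)_i=\langle Z_i,\varphi\rangle$ in functional linear regression, and $(K\varphi)_i=E(\varphi(Z)\mid W=W_i)$ in instrumental regression. The parameter of interest is $\theta=\langle\varphi,\mu\rangle$ for a given $\mu\in\mathcal E$.

The singular value decomposition of $K$ provides orthonormal bases $(\varphi_j)_{j\ge1}$ of $\mathcal E$ and $(\psi_j)_{j\le n}$ of $\mathbb R^n$, and numbers $\lambda_j\ge0$, such that $K\varphi_j=\lambda_j\psi_j$ for $j\le n$. For $j>n$ we have $K\varphi_j=0$ and $\lambda_j=0$. All these objects may depend on $n$. Write $f_j=\langle\varphi,\varphi_j\rangle$ and $m_j=\langle\mu,\varphi_j\rangle$, so that $\theta=\sum_jf_jm_j$. For a non-random cut-off $\alpha>0$, the estimator of $\theta$ is
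$$\hat\theta_\alpha=\sum_{\lambda_j>\alpha}\frac{m_j}{\lambda_j}\langle Y,\psi_j\rangle .$$

## 3 Bias and variance of the estimator

We have $\langle Y,\psi_j\rangle=\lambda_jf_j+\xi_j$ with $\xi_j=\langle U,\psi_j\rangle$. Because the $\psi_j$ are orthonormal, $\xi_1,\dots,\xi_n$ are independent $N(0,\sigma^2/n)$ variables. Therefore
$$\hat\theta_\alpha-\theta=b_\alpha+\sum_{\lambda_j>\alpha}\frac{m_j}{\lambda_j}\,\xi_j\ \sim\ N(b_\alpha,\tau_\alpha^2), \tag{3.1}$$
where
$$b_\alpha=-\sum_{\lambda_j\le\alpha}f_jm_j,\qquad \tau_\alpha^2=\frac{\sigma^2}{n}\sum_{\lambda_j>\alpha}\frac{m_j^2}{\lambda_j^2}.$$
The same formula defines $b_0=-\sum_{\lambda_j=0}f_jm_j$, the part of the bias that comes from the null space of $K$. We assume throughout that $\tau_\alpha>0$, since otherwise the interval below is not defined.

## 4 The corrected interval

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. For $t\ge0$ and $x\in\mathbb R$, put
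$$G(t,x)=P\big(|N(x,1)|\le t\big)=\Phi(t-x)-\Phi(-t-x).$$
Fix $0<\delta<1$ and a second non-random cut-off $0<\rho<\alpha$. FHV estimate $b_\alpha$ by $\hat b_{\alpha\rho}=\hat\theta_\alpha-\hat\theta_\rho$ and use the interval
$$I=[\hat\theta_\alpha-\hat t\tau_\alpha,\ \hat\theta_\alpha+\hat t\tau_\alpha],\qquad\text{where}\quad G\big(\hat t,\hat b_{\alpha\rho}/\tau_\alpha\big)=1-\delta. \tag{4.1}$$
Since $G(\cdot,x)$ increases strictly and continuously from 0 to 1, the root $\hat t$ exists and is unique. It is a measurable function of $\hat b_{\alpha\rho}$, because $\hat t\le t$ if and only if $G(t,\hat b_{\alpha\rho}/\tau_\alpha)\ge1-\delta$.

## 5 Accuracy of the estimator of the bias

Applying (3.1) at $\alpha$ and at $\rho$ and subtracting gives
$$\hat b_{\alpha\rho}-b_\alpha=-b_\rho-\sum_{\rho<\lambda_j\le\alpha}\frac{m_j}{\lambda_j}\,\xi_j, \tag{5.1}$$
and hence
$$\Delta^2:=E\big[(\hat b_{\alpha\rho}-b_\alpha)^2\big]=b_\rho^2+\frac{\sigma^2}{n}\sum_{\rho<\lambda_j\le\alpha}\frac{m_j^2}{\lambda_j^2}. \tag{5.2}$$

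As in FHV, let $\beta>0$ and $0<\gamma<1$, and define $r_n>0$ by $r_n^2=n^{-(\beta+\gamma)/(\beta+1)}$. We write $u_n\asymp v_n$ when $u_n/v_n$ is bounded away from zero and infinity for large $n$. The assumptions are the following.

- **(A1)** There is a constant $C$, not depending on $n$, such that $\sum_{\lambda_j>0}f_j^2\lambda_j^{-2\beta}\le C$ and $\sum_{\lambda_j>0}m_j^2\lambda_j^{-2\gamma}\le C$.
- **(A2)** $\alpha^2\asymp n^{-1/(\beta+1)}$, and $\rho^2=a(n)\alpha^2$ with $a(n)\to0$.
- **(A3)** $\eta_n:=a(n)^{-(1-\gamma)}\sum_{\rho<\lambda_j\le\alpha}m_j^2\lambda_j^{-2\gamma}\to0$.
- **(A4)** $b_0=o(r_n)$.
- **(A5)** $r_n=O(\tau_\alpha)$.

**Proposition 5.1.** *Under (A1)–(A4), $\Delta=o(r_n)$.*

**Proof.** By (A2), both $\alpha^{2(\beta+\gamma)}$ and $1/(n\alpha^{2(1-\gamma)})$ are of exact order $r_n^2$. For any $s>0$, the Cauchy–Schwarz inequality and (A1) give
$$|b_s-b_0|\le s^{\beta+\gamma}\sum_{0<\lambda_j\le s}\frac{|f_j|}{\lambda_j^{\beta}}\frac{|m_j|}{\lambda_j^{\gamma}}\le Cs^{\beta+\gamma}. \tag{5.3}$$
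Taking $s=\rho=o(\alpha)$ and using (A4), we obtain $b_\rho=o(r_n)$. The second term of (5.2) is at most
$$\frac{\sigma^2}{n\rho^{2(1-\gamma)}}\sum_{\rho<\lambda_j\le\alpha}\frac{m_j^2}{\lambda_j^{2\gamma}}=\frac{\sigma^2\eta_n}{n\alpha^{2(1-\gamma)}},$$
which is $o(r_n^2)$ by (A3). $\square$

Each of (A1)–(A5) follows from what FHV assume. Conditions (A1)–(A3) are implied by the hypotheses listed in their Proposition 5.1. In their Section 3 they suppose that $b_0=o(|b_\alpha-b_0|)$, which gives (A4) by (5.3). Just before their Proposition 5.1 they suppose that the choice of $\alpha$ yields
$$|b_\alpha|\asymp\tau_\alpha\asymp r_n, \tag{5.4}$$
which contains (A5). They use (5.4) to write the conclusion $\Delta=o(r_n)$ as $\Delta^2=o(b_\alpha^2)$. The proof above is their calculation, and it uses only the mean and variance of $U$.

## 6 Coverage error

Let $p=P(\theta\in I)$ be the coverage probability, and let $\hat p=P(\theta\in I\mid\hat b_{\alpha\rho})$ be its conditional version. The next result needs none of (A1)–(A5).

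**Proposition 6.1.** *In model (2.1), for every $n$ and all non-random $0<\rho<\alpha$ with $\tau_\alpha>0$,*
$$|p-(1-\delta)|\ \le\ E|\hat p-(1-\delta)|\ \le\ \frac{\Delta}{\sqrt{2\pi}\,\tau_\alpha}.$$

**Proof.** By (3.1) and (5.1), $\hat\theta_\alpha$ and $\hat b_{\alpha\rho}$ depend on disjoint sets of the $\xi_j$, so they are independent. Given $\hat b_{\alpha\rho}$, the value $\hat t$ is therefore fixed while $(\hat\theta_\alpha-\theta)/\tau_\alpha$ is still $N(b_\alpha/\tau_\alpha,1)$. Together with (4.1), this gives
$$\hat p-(1-\delta)=G\big(\hat t,\,b_\alpha/\tau_\alpha\big)-G\big(\hat t,\,\hat b_{\alpha\rho}/\tau_\alpha\big).$$
Since $0\le\phi\le1/\sqrt{2\pi}$, we have for all $t$ and $x$
$$|\partial G(t,x)/\partial x|=|\phi(t+x)-\phi(t-x)|\le1/\sqrt{2\pi}. \tag{6.1}$$
Hence $|\hat p-(1-\delta)|\le|\hat b_{\alpha\rho}-b_\alpha|/(\sqrt{2\pi}\,\tau_\alpha)$. Now take expectations, and use $E\hat p=p$ and $E|\hat b_{\alpha\rho}-b_\alpha|\le\Delta$. $\square$

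**Corollary 6.2 (the coverage theorem).** *In the setting of Proposition 6.1, suppose that $\Delta=o(\tau_\alpha)$ as $n\to\infty$. Then*
$$p\to1-\delta\qquad\text{and}\qquad\hat p=1-\delta+o_P(1).$$
*In particular, this holds in each of the following cases:*

1. *$E[(\hat b_{\alpha\rho}-b_\alpha)^2]=o(b_\alpha^2)$ and $b_\alpha=O(\tau_\alpha)$;*
2. *(A1)–(A5) are satisfied.*

**Proof.** The two limits follow from Proposition 6.1 and Markov's inequality. In case 1, $\Delta=o(|b_\alpha|)=o(\tau_\alpha)$. In case 2, $\Delta=o(r_n)=o(\tau_\alpha)$ by Proposition 5.1 and (A5). $\square$

Case 1 contains Proposition 6.1 of FHV, whose hypothesis on $\alpha$ serves, through (5.4), to make $b_\alpha$ and $\tau_\alpha$ of the same order. Case 2 contains the combination of their two propositions. The random quantity that they expand is $G(\hat t,b_\alpha/\tau_\alpha)$, which we have just identified as $\hat p$. Their conclusion is thus obtained both for that quantity and for the coverage probability itself.

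**Remark 6.3.** FHV assume normal errors from their Section 4 onwards. Suppose instead only that $E(U)=0$, $\mathrm{Var}(U)=\sigma^2I_n$, and that $(\hat\theta_\alpha-\theta-b_\alpha)/\tau_\alpha$ converges in law to $N(0,1)$. Then $\Delta=o(\tau_\alpha)$ still implies $p\to1-\delta$, by the prepivoting argument of Beran (1987). Indeed, let $T=|\hat\theta_\alpha-\theta|/\tau_\alpha$. Convergence of distribution functions to $\Phi$ is uniform, so $\sup_{t\ge0}|P(T\le t)-G(t,b_\alpha/\tau_\alpha)|\to0$. Hence $G(T,b_\alpha/\tau_\alpha)$ is asymptotically uniform on $(0,1)$. By (6.1) and Slutsky's lemma, so is $G(T,\hat b_{\alpha\rho}/\tau_\alpha)$, and this last variable is at most $1-\delta$ exactly when $\theta\in I$.

## 7 Discussion of the assumptions

### 7.1 The lower bound on the bias

We have not used the lower bound on $|b_\alpha|$ in (5.4). The following inequality shows why it matters to avoid it.

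**Proposition 7.1.** *If $\sum_{\lambda_j>0}f_j^2\lambda_j^{-2\beta}\le C$, then for all non-random $0<\rho<\alpha$,*
$$|b_\alpha|\le\Big(1+\sigma^{-1}\sqrt{Cn}\;\alpha^{\beta+1}\Big)\Delta .$$

**Proof.** By (5.2), $|b_\rho|\le\Delta$. By the Cauchy–Schwarz inequality and (5.2) again,
$$(b_\alpha-b_\rho)^2\le\sum_{\rho<\lambda_j\le\alpha}\lambda_j^2f_j^2\sum_{\rho<\lambda_j\le\alpha}\frac{m_j^2}{\lambda_j^2}\le C\alpha^{2(\beta+1)}\,\frac{n\Delta^2}{\sigma^2}.\qquad\square$$

Under (A1) and $\alpha^2\asymp n^{-1/(\beta+1)}$, this gives $b_\alpha=O(\Delta)$. The relation $\Delta^2=o(b_\alpha^2)$ is then possible only if $b_\alpha=\Delta=0$ for large $n$, in which case $p=1-\delta$ exactly. Hall and Horowitz (2013) describe a similar inconsistency for the bootstrap estimator of the bias in kernel regression.

Combining Propositions 5.1 and 7.1, we find that (A1)–(A4) force $b_\alpha=o(r_n)$. Assumption (5.4) therefore cannot hold together with the other assumptions behind Proposition 5.1 of FHV. Case 2 of Corollary 6.2 removes the conflict by keeping only (A5). In that case $b_\alpha=o(\tau_\alpha)$, so the uncorrected interval also has the right limiting coverage. Case 1 requires no source condition, and there the correction can be needed.

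### 7.2 Two examples

We check that both cases of Corollary 6.2 occur. Take $\sigma=\beta=1$, $\gamma=1/2$, $\alpha=n^{-1/4}$ and $\rho=\alpha/\log n$, so that $r_n^2=\alpha^3$. For $n>16$, let $k\ge1$ be the integer with $\alpha<2^{-k}\le2\alpha$. Fix a basis $(\varphi_j)$ that does not depend on $n$, choose any orthonormal basis $(\psi_j)$, and define $K$ by
$$\lambda_k=2^{-k},\qquad\lambda_{2k}=\alpha,\qquad\lambda_j=1/j\ \text{ for all other } j\le n .$$
Let $m_j=2^{-j/2}$. In both examples $f_j$ also decreases geometrically. Apart from $j=2k$, every index with $\lambda_j\le\alpha$ satisfies $j\ge n^{1/4}$. The contribution of those indices to $b_0$, $b_\rho$, $b_\alpha$, $\Delta^2$ and $\eta_n$ is thus smaller than any power of $1/n$. We obtain
$$\tau_\alpha^2=\alpha^4\big(2^k+O(1)\big)\asymp r_n^2,\qquad\sum_{\lambda_j>0}\frac{m_j^2}{\lambda_j}\le3+4\alpha,\qquad\eta_n=O(\alpha\log n),\qquad\Delta^2=O(\alpha^4).$$
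Hence (A2)–(A5) hold, and by Proposition 6.1 the coverage error of $I$ is $O(n^{-1/8})$ in both examples.

1. *Example 1: negligible bias.* Let $f_j=2^{-j}$. Then $\sum_{\lambda_j>0}f_j^2\lambda_j^{-2}\le1+16\alpha^2+\sum_jj^24^{-j}$. So (A1) holds as well, and we are in case 2.

2. *Example 2: bias of the order of the standard deviation.* Let $f_j=2^{-j/4}$. Then $|b_\alpha|\asymp f_{2k}m_{2k}=2^{-3k/2}\asymp r_n$. So (5.4) holds and $\Delta^2=o(b_\alpha^2)$, and we are in case 1, although the source condition on $\varphi$ fails. The uncorrected interval $\hat\theta_\alpha\pm z\tau_\alpha$, with $G(z,0)=1-\delta$, has coverage $G(z,b_\alpha/\tau_\alpha)$. Since $G(z,x)$ is strictly decreasing in $|x|$, this coverage stays below $1-\delta$ by a fixed margin, whereas that of $I$ converges to $1-\delta$.
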